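# Importance-Weighted Policy Mirror Descent Is Reliable, at an Exponential Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic policy mirror descent (SPMD) with the Kullback–Leibler divergence and value-based estimation (VBE) needs no explicit exploration, and its expected optimality gap is $O(k^{-1/2})$ after $k$ iterations. Li and Lan, who proved this, believed that no high-probability bound holds unless the estimator is changed. We determine what confidence costs for the unchanged method. The answer is governed by $N=|\mathcal A|^{1/(1-\gamma)}$. High-probability bounds do hold, even for the last iterate and with the original stepsize. However, on a three-state mixing MDP, the failure probability decays no faster than about $1/k$ unless the stepsize is below about $\epsilon/N$. Up to polynomial and logarithmic factors, reaching accuracy $\epsilon$ with very high confidence therefore takes $N/\epsilon^2$ iterations with the best constant stepsize, and $N^2/\epsilon^2$ with the original one. In contrast, the plain Monte Carlo estimator that VBE was designed to replace attains high confidence with polynomially many samples.

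## 1 Introduction

Let $(\mathcal S,\mathcal A,\mathcal P,c,\gamma)$ be a Markov decision process (MDP) with $S$ states, $A\ge2$ actions, costs in $[0,1]$, and effective horizon $H=1/(1-\gamma)$. A stationary policy $\pi$ has discounted value function $V^\pi$ and Q-function $Q^\pi$. Given a distribution $\vartheta$ on states, the goal is to minimize
$$f(\pi)=\mathbb E_{s\sim\vartheta}V^\pi(s),$$
whose minimum we denote by $f^*$.

An online policy gradient method estimates $Q^\pi$ by following $\pi$, so it learns little about actions of small probability. Li and Lan [1] showed that stochastic policy mirror descent (SPMD) [2] nevertheless needs no forced exploration when the state chains mix. They gave two ways of treating rare actions.

The first, value-based estimation (VBE), divides an observed return by the probability of the observed action, as EXP3 does [3]. With the Kullback–Leibler (KL) divergence, $\tilde O(AH^4/\epsilon^2)$ iterations give an *expected* gap of $\epsilon$. The estimator has unbounded variance, and for this reason Li and Lan believed that the bound could not be strengthened to high probability [1, after Theorem 4.1]. Adversarial bandits support that belief. There the regret of EXP3 can be linear with constant probability [4, Chapter 11], and high-probability bounds rely on biased estimators [3, 5].

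The second, truncated on-policy Monte Carlo (TOMC), discards actions whose probability falls below a threshold. It gives high-probability bounds for the best iterate, which are exponential in $H$ for KL and polynomial for the Tsallis divergence. Ju and Lan [6] improved the Tsallis bound, weakened the mixing assumption, and covered the last iterate. These analyses use bounded estimates. Like the earlier work [7], they keep the iterates in a divergence ball around an optimal policy.

On the negative side, on-policy natural policy gradient can lock onto a poor action when sampled actions are *reinforced* [8, 9]. This does not apply to VBE, which penalizes the sampled action. Exponential lower bounds are known for plain softmax policy gradient [10], but KL mirror descent with exact values converges in polynomially many iterations. None of these results answers the following question.

> How many iterations does unmodified SPMD with VBE need to succeed with probability $1-\delta$?

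**Contributions.** The answer depends on
$$N:=A^{H}.$$

First, high-probability bounds do hold (Theorem 3.1). With the stepsize of [1], the last iterate has gap $O(\log^2(k/\delta)/\sqrt k)$ at every state, where the constant depends only on $S$, $A$ and $H$. The divergence-ball argument covers only a small initial part of the run. For the remainder, we show that a near-optimal policy stays near-optimal, without any lower bound on action probabilities.

Second, the exponential dependence on the horizon is unavoidable (Theorem 4.1), and we identify its exponent. Corollary 4.1 gives the following worst-case numbers of iterations needed to visit an $\epsilon$-optimal policy. Each entry is both an upper and a lower bound, up to factors polynomial in $H$, $A$ and $\log(S/(\epsilon\delta))$.

| Stepsize | Range | Iterations |
|---|---|---|
| best $\eta\le1$ | $\delta\le\epsilon^2/N$ | $N/\epsilon^2$ |
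| best $\eta\le\epsilon$ | $\epsilon\ge N^{-1/2}$ | $\min\{1/\delta,N\}/\epsilon^2$ |
| that of [1] | $\delta\le\epsilon/N$ | $N^2/\epsilon^2$ |
| that of [1] | $\delta\ge1/(\epsilon^2N)$ | $1/(\epsilon\delta)^2$ |

The last row says that, for long horizons, Markov's inequality applied to the bound of [1] is essentially exact.

Third, the KL divergence alone is not the cause. With plain on-policy Monte Carlo, which uses neither weights nor truncation, the same update has a fully polynomial high-probability sample complexity (Proposition 5.1).

### 1.1 Notation and Terminology

Norms are sup norms, and $C,c>0$ denote absolute constants that may change between occurrences. We fix a deterministic optimal policy $\pi^*$. The advantage function is $\psi^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$.

Let $P^\pi$ be the state transition matrix of $\pi$, and let $R^\pi=(I-\gamma P^\pi)^{-1}$. This matrix is nonnegative, has row sums $H$, and has diagonal entries at least $1$. For any cost function, the performance difference identity [11] reads
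$$V^{\pi'}-V^\pi=R^{\pi'}\zeta,\qquad \zeta(s)=\langle\pi'(\cdot|s),\psi^\pi(s,\cdot)\rangle. \tag{1.1}$$
In particular, $V^\pi-V^*$ is the value function of $\pi$ for the costs $\Delta(s,a):=Q^*(s,a)-V^*(s)\ge0$, and the corresponding advantage function is again $\psi^\pi$.

For the iterates we write $\psi_t=\psi^{\pi_t}$, $R_t=R^{\pi_t}$ and $e_t=V^{\pi_t}-V^*$. The symbols $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on the history before the samples of iteration $t$ are drawn.

## 2 Stochastic Policy Mirror Descent with Value-based Estimation

Starting from the uniform policy $\pi_0$, SPMD with the KL divergence and a constant stepsize $\eta$ sets
$$\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(-\eta\hat Q_t(s,a)). \tag{2.1}$$
For a run of $k$ iterations, the stepsize prescribed in [1] is
$$\eta=\sqrt{2\log A/(AH^2k)}. \tag{2.2}$$
We keep the mixing assumption of [1].

**Assumption 2.1.** There are $C_0,\underline\nu>0$ and $\rho\in(0,1)$ with the following property. The state chain of each iterate has a stationary distribution with all entries at least $\underline\nu$. From any initial state, its law at time $i$ is within $C_0\rho^{i+1}$ of that distribution in $\ell_1$.

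VBE follows $\pi_t$ for $n$ steps. Let $a_t(s)$ be the action taken at the first visit to $s$, and let $G_t(s)$ be the return assigned to that visit. In VBE-II this return is the remaining discounted cost of the trajectory. In VBE-I it is the immediate cost plus $\gamma$ times an independent Monte Carlo estimate of the next state's value. If $s$ is not visited, put $G_t(s)=0$ and draw a dummy action $a_t(s)\sim\pi_t(\cdot|s)$. Both variants then take the form
$$\hat Q_t(s,a)=G_t(s)\,\mathbb 1\{a_t(s)=a\}/\pi_t(a|s).$$
We use only the following properties.

**Condition 2.1.** Let $\bar c\le1$ be an upper bound on the costs. For all $t,s,a$,
$$\mathbb P_t(a_t(s)=a)=\pi_t(a|s),\qquad 0\le G_t(s)\le H\bar c,\qquad \big|\mathbb E_t[G_t(s)\mid a_t(s)=a]-Q^{\pi_t}(s,a)\big|\le\varsigma .$$

By [1, Section 4.1], under Assumption 2.1 both variants satisfy this condition with
$$\varsigma=2(n+1)H\Big[\gamma^{n-1}+\big(1-\tfrac{\underline\nu}{2t_{\rm mix}}\big)^{n-1}\Big]+4H\big(1-\tfrac{\underline\nu}2\big)^{\lceil n/t_{\rm mix}\rceil},\qquad t_{\rm mix}=\big\lceil\log_\rho\tfrac{\underline\nu}{2C_0}\big\rceil .$$
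Thus any polynomially small bias costs $n=\tilde O(H+t_{\rm mix}/\underline\nu)$ samples per iteration, and it suffices to count iterations. No independence between states is assumed.

Put $B=\eta H\bar c$ and $X_t(s,a)=-\log\pi_t(a|s)$. The next lemma describes one update, both in probabilities and in their logarithms.

**Lemma 2.1.** *Suppose $B\le1/2$. Fix $s$, and write $a=a_t(s)$, $p=\pi_t(a|s)$ and $g=\eta G_t(s)$. There is $\alpha\in[0,2B]$ such that, for every action $b$,*
$$\pi_{t+1}(b|s)=(1+\alpha)\pi_t(b|s)-\alpha\mathbb 1\{b=a\},\qquad -\frac{B^2}{2p}\le\alpha-g\le B^2. \tag{2.3}$$
*Moreover, the increment $\xi=X_{t+1}(s,b)-X_t(s,b)$ satisfies*
$$\eta\hat Q_t(s,b)-g\le\xi\le\eta\hat Q_t(s,b),\qquad \mathbb E_t\xi^2\le B^2\big(1+1/\pi_t(b|s)\big), \tag{2.4}$$
$$-2\eta\varsigma\le\mathbb E_t\xi-\eta\psi_t(s,b)\le2\eta\varsigma+AB^2/2. \tag{2.5}$$

*Proof.* The normalizing constant in (2.1) is $Z=1-p+pe^{-g/p}\le1$. Put $u=-\log Z$ and $\alpha=e^u-1$. This gives the identity in (2.3), and $\xi=\eta\hat Q_t(s,b)-u$.

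Jensen's inequality gives $u\le g$. Also, $u\ge1-Z\ge g-g^2/(2p)$. Since $0\le u\le\alpha\le e^g-1\le g+g^2$, we obtain (2.3). The bounds (2.4) follow from $0\le u\le g\le B$. Finally, $0\le\mathbb E_t[g-u]\le AB^2/2$, which together with Condition 2.1 gives (2.5). ∎

In particular, $X_t(s,b)$ can rise by as much as $B/\pi_t(b|s)$ in one step, but it can fall by at most $B$.

## 3 High-probability Convergence of SPMD with VBE

In this section $\bar c=1$, so that $B=\eta H$. Fix $k\ge1$ and $\delta\in(0,1)$, and let $L=\log(3SAk/\delta)$. The lemmas below assume
$$\varsigma\le\eta/2,\qquad \eta H^4NL\le1/20. \tag{3.1}$$

### 3.1 Reaching a Near-optimal Policy

Let $x_t(s)=X_t(s,\pi^*(s))$ and $\Phi_t=R^{\pi^*}x_t/H$. Then $\Phi_0(s)=\log A$ and $0\le x_t\le H\Phi_t$. Whenever $\varsigma\le\eta/2$ and $B\le1/2$, relations (1.1) and (2.5) give
$$\mathbb E_t\Phi_{t+1}(s)\le\Phi_t(s)-\frac\eta He_t(s)+AB^2. \tag{3.2}$$
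Our first lemma adapts the stopping argument of [1, Section 5.3] to unbounded estimates.

**Lemma 3.1.** *Let $T=\min\{k,\lfloor1/(64H^2NB^2L)\rfloor\}$. With probability at least $1-Se^{-L}$, for every $s$,*
$$\min_{t\le T}\pi_t(\pi^*(s)|s)\ge\frac1{eN},\qquad \frac1T\sum_{t<T}e_t(s)\le\frac{H\log(eA)}{\eta T}.$$

*Proof.* By (3.1), $T\ge1$. Let $\sigma$ be the first time that $\|\Phi_t\|>\log A+1/H$. For $t<\sigma$ we have $\pi_t(\pi^*(s)|s)\ge1/(eN)$ at every state. By (2.4) and Jensen's inequality, the centered increments of $\Phi_t(s)$ before $\sigma$ are at most $4NB$ and have conditional variance at most $4NB^2$. Let $M_t(s)$ be their sum, stopped at $\sigma$.

Freedman's inequality [12] states that a martingale started at zero, with increments at most $b$ and total conditional variance at most $w$, reaches $x>0$ with probability at most $\exp(-x^2/(2w+2bx/3))$. Hence
$$\mathbb P\Big(\max_{t\le T}M_t(s)\ge\frac1{2H}\Big)\le\exp\Big(-\frac1{32H^2NB^2T+16HNB/3}\Big)\le e^{-L}.$$
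Outside these $S$ events, (3.2) and $AB^2T\le1/(2H)$ give
$$\Phi_t(s)+\frac\eta H\sum_{i<t}e_i(s)\le\log A+\frac1H\qquad\text{for } t\le\min\{T,\sigma\}.$$
Thus $\sigma>T$, and both claims follow. ∎

### 3.2 Remaining Near-optimal

With the stepsize (2.2), Lemma 3.1 covers only a fraction $O(A/(H^2NL))$ of the run. We now work directly with probabilities, whose increments are bounded by (2.3). In this subsection the initial policy is *any* policy with positive entries and $\|e_0\|\le\epsilon_0$.

We first show that an action contributes little as long as its gap is well above the current error.

**Lemma 3.2.** *For each pair with $\Delta(s,b)>0$, let $\sigma_{s,b}$ be the first time that $\|e_t\|>\Delta(s,b)/2$. With probability at least $1-SAke^{-L}$, for all such pairs and all $t\le\min\{k,\sigma_{s,b}\}$,*
$$\Delta(s,b)\,\pi_t(b|s)\le\epsilon_0e^{-\eta\Delta(s,b)t/4}+32\eta H^2L.$$

*Proof.* Write $d=\Delta(s,b)$, $p_t=\pi_t(b|s)$ and $\sigma=\sigma_{s,b}$. For $t<\sigma$ we have $\psi_t(s,b)\ge d-\|e_t\|\ge d/2$. By (2.3),
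$$p_{t+1}-p_t=\alpha\,(p_t-\mathbb 1\{a_t(s)=b\}).$$
Use the upper bound on $\alpha-g$ when $a_t(s)\ne b$, and the lower bound otherwise. This gives
$$\mathbb E_t[p_{t+1}-p_t]\le-\eta dp_t/2+3B^2,\qquad \mathbb E_t(p_{t+1}-p_t)^2\le4B^2p_t .$$

Put $\theta=\eta d/(16B^2)$, $h=\eta d/4$ and $U_t=\exp(\theta p_t-1)$. Since $d\le H$, we have $h<1$ and $\theta|p_{t+1}-p_t|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields, for $t<\sigma$,
$$\mathbb E_tU_{t+1}\le U_t\exp(-h\theta p_t+h)=U_t^{1-h}.$$
By concavity, $m_t=\mathbb E[U_t\mathbb 1\{t\le\sigma\}]$ satisfies $m_{t+1}\le m_t^{1-h}$. Therefore $\log m_t\le e^{-ht}\theta p_0$.

By Markov's inequality, the event that $t\le\sigma$ and $\theta p_t>e^{-ht}\theta p_0+L+1$ has probability at most $e^{-L}$. Multiply by $d/\theta=16\eta H^2$, use $dp_0\le e_0(s)\le\epsilon_0$, and take a union bound. ∎

Sampling noise moves probability of order $B^2$ toward each action at every step. Charging this movement at the full gap of each action would lose a constant over $1/B^2$ steps. We therefore cap the gaps at the scale of the current error, and use Lemma 3.2 for the part above the cap.

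**Lemma 3.3.** *Define*
$$r_0=8H^2A\epsilon_0+300\eta H^4AL^2,\qquad \Gamma=\exp\big(300H^3(H+A)\eta^2k\big).$$
*With probability at least $1-2SAke^{-L}$, we have $\max_{t\le k}\|e_t\|\le2\Gamma r_0$.*

*Proof.* Let $W=\lfloor1/(200H(H+A)B^2)\rfloor$, which is at least $1$ by (3.1). We show that the error bound at most doubles in each window of $W$ iterations.

Fix $j\ge0$ with $t_1:=jW<k$, and put $r=2^jr_0$. We may assume $r\le H$, because $\|e_t\|\le H$ always holds. Let $\sigma$ be the first time that $\|e_t\|>2r$. Let $e_t'$ and $\psi_t'$ be the value and advantage functions of $\pi_t$ for the capped costs $\Delta'=\min\{\Delta,4r\}$. Then $0\le e_t'\le e_t$. Put
$$b_t=\|e_t-e_t'\|,\qquad \chi_t(s)=\sum_a\pi_t(a|s)\psi_t'(s,a)^2.$$

*Step 1: the mean update almost decreases the capped value.* Let $t<\sigma$. Then $|\psi_t'|\le\min\{6r,H\}$, and $\psi_t'(s,a)\ge0$ wherever $\Delta(s,a)>4r$. Moreover, $\psi_t-\psi_t'$ differs from $\Delta-\Delta'$ by at most $b_t$. Since $\psi_t'(s,\cdot)$ has mean zero under $\pi_t(\cdot|s)$,
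$$\sum_a\pi_t(a|s)\psi_t'(s,a)Q^{\pi_t}(s,a)\ge\chi_t(s)-b_t\sqrt{\chi_t(s)}\ge\tfrac12\chi_t(s)-\tfrac12b_t^2 .$$
By (2.3),
$$\zeta_t(s):=\langle\pi_{t+1}(\cdot|s),\psi_t'(s,\cdot)\rangle=-\alpha\,\psi_t'(s,a_t(s)).$$
Given $a_t(s)=a$, the conditional mean of $\alpha$ is within $\eta\varsigma+B^2/\pi_t(a|s)$ of $\eta Q^{\pi_t}(s,a)$. It follows that
$$\mathbb E_t\zeta_t(s)\le-\frac\eta2\chi_t(s)+\frac\eta2b_t^2+8rAB^2,\qquad \mathbb E_t\zeta_t(s)^2\le4B^2\chi_t(s). \tag{3.3}$$

*Step 2: the negative drift controls the fluctuations.* By (1.1), $e_{t+1}'-e_t'=R_{t+1}\zeta_t$. The resolvent identity and (2.3) give $\|R_{t+1}-R_t\|\le4BH^2$, and we have $\|\zeta_t\|\le12Br$. Hence, with $I_t=(R_t\zeta_t)(s)$,
$$e_{t+1}'(s)-e_t'(s)\le I_t+48B^2H^2r.$$
Let $\lambda=1/(8\eta H^3)$, so that $\lambda|I_t|\le1/4$. By Cauchy–Schwarz, $\mathbb E_tI_t^2\le4HB^2(R_t\chi_t)(s)$. Since $4HB^2\lambda=\eta/2$, this variance term cancels the negative term in (3.3), and
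$$\mathbb E_te^{\lambda I_t}\le\exp\big(\lambda\mathbb E_tI_t+\lambda^2\mathbb E_tI_t^2\big)\le\exp\Big(\lambda H\big(\tfrac\eta2b_t^2+8rAB^2\big)\Big).$$
Apply the maximal inequality for nonnegative supermartingales. Outside an event of probability $e^{-L}$, for all $t_1\le t\le\min\{\sigma,t_1+W,k\}$,
$$e_t'(s)\le e_{t_1}'(s)+8\eta H^3L+\frac{\eta H}2\sum_{i=t_1}^{t-1}b_i^2+\frac r4 . \tag{3.4}$$

*Step 3: the cap changes little.* If $\Delta(s,a)>4r$, then $\sigma_{s,a}\ge\sigma$. On the event of Lemma 3.2 we therefore have, for $t\le\min\{\sigma,k\}$,
$$b_t\le HA\big(\epsilon_0e^{-\eta rt}+32\eta H^2L\big)\le r/8.$$
Using $\sum_{i\ge0}e^{-2\eta ri}\le1/(\eta r)$ and $W\le1/(200H^3A\eta^2)$, the third term of (3.4) is at most
$$H^3A^2\epsilon_0^2/r+6\eta H^4AL^2 .$$

Now suppose that $\max_{t\le t_1}\|e_t\|\le r$. Throughout the range of (3.4),
$$e_t(s)\le r\Big(1+\frac18+\frac14+\frac1{64}+\frac{14}{300}\Big)<2r.$$
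Hence $\sigma>\min\{t_1+W,k\}$, which is the induction step. A union bound over states and windows gives $\max_{t\le k}\|e_t\|\le2^{\lceil k/W\rceil}r_0\le2\Gamma r_0$ with the stated probability. ∎

Combining the two subsections gives the convergence theorem.

**Theorem 3.1.** *Run SPMD with VBE from the uniform policy, with any stepsize $\eta>0$ and bias $\varsigma\le\eta/2$. With probability at least $1-\delta$,*
$$\min_{t<k}f(\pi_t)-f^*\le H\log(eA)\Big(\frac1{\eta k}+128\,\eta H^4NL\Big), \tag{3.5}$$
$$\|V^{\pi_k}-V^*\|\le C\,\Gamma\,SAH^3\log(eA)\Big(\frac1{\eta k}+\eta H^4NL^2\Big). \tag{3.6}$$

*Proof.* If the second inequality in (3.1) fails, both right-hand sides exceed $H$ and there is nothing to prove. Otherwise,
$$\frac1{\eta T}\le\frac1{\eta k}+128\eta H^4NL,$$
and Lemma 3.1 gives (3.5).

Let $\epsilon_0=SH\log(eA)/(\eta T)$, and let $t_0$ be the first time that $\|e_t\|\le\epsilon_0$. Summing the bound of Lemma 3.1 over states shows that $t_0<T$ on its event. Condition 2.1 is preserved when time is shifted by a stopping time, so Lemma 3.3 applies conditionally from $t_0$. This proves (3.6). The total failure probability is at most $3SAke^{-L}=\delta$. ∎

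For the stepsize (2.2), $\Gamma$ depends only on $H$ and $A$. The last iterate of the method of [1] therefore has gap $O(L^2/\sqrt k)$ with probability $1-\delta$, uniformly over all MDPs with given $S$, $A$ and $H$.

For $\eta=1/(H^2L\sqrt{Nk})$, the factor $\Gamma$ is bounded by an absolute constant, and (3.6) becomes $\tilde O(SAH^5\sqrt{N/k})$. We show next that the factor $\sqrt N$ cannot be removed.

## 4 Heavy Tails of SPMD with VBE

Throughout this section, for a small constant $c$ and a large constant $C$,
$$H\ge30,\qquad \epsilon\le cH^{-8}A^{-2},\qquad CA^2\epsilon/N\le\eta\le1,\qquad \varsigma\le\epsilon. \tag{4.1}$$

### 4.1 A Three-state Instance

Let $C_1=3\cdot10^4$, $C_2=10^7$ and $C_3=e^6C_1$, and define
$$d=10\epsilon,\qquad D=C_2H^3d\log A,\qquad v=\max\Big\{2D,\sqrt{\frac{C_3A^2d}{\eta H^2N}}\Big\}.$$

The states are $s_0,s_1,s_2$, the actions are $1,\dots,A$, and $\vartheta$ is concentrated on $s_0$. With probability $q=(H-1)^{-2}$, the next state is uniformly random. Otherwise it is given by the following table.

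| State | Action | Next state | Cost |
|---|---|---|---|
| $s_0$ | $1$ | $s_1$ | $v/2$ |
| $s_0$ | other | $s_2$ | $v/2+d$ |
| $s_1$ | $1$ | $s_1$ | $v/2$ |
| $s_1$ | other | $s_1$ | $v/2+D$ |
| $s_2$ | any | $s_2$ | $v/2$ |

Every policy satisfies Assumption 2.1 with $C_0=3$, $\rho=1-q$ and $\underline\nu=q/3$.

We take $\bar c=v$, so that $B=\eta Hv$. The ratio of noise to drift is
$$\omega:=\frac{B^2}{\eta d}=\max\Big\{4C_2^2\eta dH^8\log^2A,\ \frac{C_3A^2}N\Big\}.$$
Put $y_1=\log(C_1/\omega)$. From (4.1), $\log^2A\le A$ and $2^{H-3}\ge C_3$, we get
$$v\le1,\qquad \omega\le1/A,\qquad B\le1/8,\qquad \log8\le y_1\le(H-2)\log A-6. \tag{4.2}$$

Write $p_t=\pi_t(1|s_0)$, $X_t=-\log p_t$ and $\mu_t=1-\pi_t(1|s_1)$. Since $\gamma(1-q)=(H-2)/(H-1)$, the Bellman equations give $V^{\pi_t}(s_1)-V^{\pi_t}(s_2)=(H-1)D\mu_t$. Hence, for $a\ne1$,
$$Q^{\pi_t}(s_0,1)-Q^{\pi_t}(s_0,a)=(H-2)D\mu_t-d,\qquad \psi_t(s_1,1)=-D\mu_t. \tag{4.3}$$
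Always choosing action $1$ is optimal, and
$$f(\pi_t)-f^*\ge d(1-p_t)>\epsilon\quad\text{whenever } p_t<9/10. \tag{4.4}$$

By (4.3), the optimal action at $s_0$ looks bad until $s_1$ has been learned. The method's own progress thus plays the role of the adversary in the known example for EXP3 [4, Chapter 11]. Delayed learning at downstream states also underlies the construction of [10].

We follow $p_t$ through three stages. The first is driven by the drift (4.3).

**Lemma 4.1.** *With probability at least $1/2$, $X_t$ reaches $[y_1+2,\infty)$ while $p_t$ stays below $9/10$.*

*Proof.* Let $Y_t=\log((1-p_t)/p_t)\le X_t$ and $\ell_t=-\log\pi_t(1|s_1)$. Thus $Y_0\ge0$ and $\ell_0=\log A$. By Jensen's inequality,
$$Y_{t+1}-Y_t\ge\xi_t:=\eta G_t(s_0)\Big(\frac{\mathbb 1\{a_t(s_0)=1\}}{p_t}-\frac{\mathbb 1\{a_t(s_0)\ne1\}}{1-p_t}\Big).$$
From (2.5), (4.2) and (4.3),
$$\mathbb E_t\xi_t\ge\eta(H-2)D\mu_t-2\eta d,\qquad \big|\mathbb E_t[\ell_{t+1}-\ell_t]+\eta D\mu_t\big|\le2\eta d .$$

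Let $T=\lceil2H\log A/(\eta D)\rceil$ and $\kappa=\eta dT\le3/(C_2H^2)$. Let $\sigma$ be the first time that $Y_t\notin[-2,y_1+2)$ or $\ell_t>\log A+1$. Let $M_t$ and $M_t'$ be the martingale parts of $\ell_t$ and of $\sum_{i<t}\xi_i$, both stopped at $\sigma$. Since $TB^2=\omega\kappa$,
$$\mathbb EM_T^2\le4ATB^2\le4\kappa,\qquad \mathbb E(M_T')^2\le TB^2(10+e^{y_1+2})\le(10+e^2C_1)\kappa .$$
By Kolmogorov's maximal inequality, with probability at least $1/2$ we have $|M_t|\le1/(4H)$ and $|M_t'|\le1$ for all $t\le T$.

Work on this event, and put $\Sigma_t=\eta D\sum_{i<t}\mu_i$. For $t\le\min\{T,\sigma\}$,
$$|\ell_t-\log A+\Sigma_t|\le\frac1{2H},\qquad Y_t>(H-2)\Sigma_t-2. \tag{4.5}$$
Thus $\sigma\le T$ can occur only through $Y_\sigma\ge y_1+2$.

Suppose instead that $\sigma>T$. If $\ell_t>1/H$ for all $t<T$, then $\mu_t\ge1/(2H)$ for all such $t$, and $\Sigma_T\ge\log A$. Otherwise (4.5) gives $\Sigma_t\ge\log A-2/H$ for some $t<T$. In both cases some $t\le T$ has
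$$Y_t>(H-2)\log A-4\ge y_1+2,$$
a contradiction. Finally, $Y_t\ge-2$ implies $p_t<9/10$. ∎

**Remark 4.1.** With exact Q-functions, $Y_t=Y_0+(H-2)\Sigma_t-\eta dt$ and $\ell_t\ge\log A-\Sigma_t$. The same case distinction gives $\min_tp_t\le e^2A^2/N$. The probability of an optimal action thus really can fall to the level in Lemma 3.1, up to a factor $O(A^2)$. This accounts for the exponentially small TOMC threshold used with the KL divergence in [1].

### 4.2 Amplification by Importance Weights

Call iteration $t$ a *hit* if $a_t(s_0)=1$ and $G_t(s_0)\ge Hv/4$. Given $a_t(s_0)=1$, the return lies in $[0,Hv]$ and has mean at least $Hv/2-\varsigma\ge7Hv/16$. Together with (2.4), this shows that when $p_t\le1/8$,
$$\mathbb P_t(\text{hit})\ge p_t/4,\qquad\text{and a hit gives}\quad X_{t+1}-X_t\ge B/(8p_t). \tag{4.6}$$

In the second stage, the noise outweighs the drift that would restore the optimal action. Let $y_2=\log(1/B)+6$.

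**Lemma 4.2.** *From any stopping time at which $X_t\ge y_1+2$, the process $X_t$ reaches $[y_2,\infty)$ before falling below $y_1$ with conditional probability at least $c/\log(1/\epsilon)$.*

*Proof.* We may assume that the starting point is below $y_2$. Let $\Psi(x)=x+e^{y_1-x}$ and $\varphi(u)=e^{-u}-1+u\ge0$. Then
$$\Psi(x+u)-\Psi(x)=\Psi'(x)u+e^{y_1-x}\varphi(u).$$

Suppose $X_t\in[y_1,y_2)$. Then $\Psi'(X_t)\in[0,1]$, and $\mathbb E_t[X_{t+1}-X_t]\ge-2\eta d$ by (2.5) and (4.3). On $[0,\infty)$, the function $\varphi$ is increasing and $\varphi(u)\ge u^2/(2+u)$. Since $B/(8p_t)\le e^6/8<51$, relation (4.6) gives
$$\mathbb E_t\Psi(X_{t+1})-\Psi(X_t)\ge-2\eta d+e^{y_1}p_t\cdot\frac{p_t}4\cdot\frac1{53}\Big(\frac B{8p_t}\Big)^2=\Big(\frac{C_1}{13568}-2\Big)\eta d\ge0 .$$

The exit time from $[y_1,y_2)$ is almost surely finite, because a bounded number of consecutive hits forces an exit. At a lower exit, $X_t\ge y_1-B$ and so $\Psi(X_t)\le y_1+3/2$. At an upper exit, $\Psi(X_t)\le y_2+e^6+1$. Initially $\Psi(X_t)\ge y_1+2$.

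By optional stopping, the upper exit has probability at least $1/(2(y_2-y_1+e^6))$. It remains to note that
$$y_2-y_1\le6+\log(Hv/d)\le6+2\log(1/\epsilon).\qquad∎$$

In the third stage, each hit makes the probability of the optimal action exponentially smaller, which in turn makes the next hit larger.

**Lemma 4.3.** *Let $m_0=\max\{6,Bk\}$. From any stopping time at which $X_t\ge y_2$, the inequality $p_t\le B$ persists through iteration $k$ with conditional probability at least $c/(m_0\log^2m_0)$.*

*Proof.* Put $z_t=X_t-\log(1/B)$. Let $F(m)$ be the largest number with the following property: from any stopping time at which $z_t\ge m$, the process $z_t$ remains nonnegative through iteration $k$ with conditional probability at least $F(m)$.

The function $F$ is nondecreasing. Since $z_t$ falls by at most $B$ per step, $F(m_0)=1$. We claim that
$$F(1+\log(8m))\ge\frac{F(m)}{400m}\qquad\text{for } m\ge1. \tag{4.7}$$

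Let $y=\log(8m)$, and start from $z_t\ge y+1$. Before falling below $y$, the process must visit $[y,y+1]$ at least $\lfloor1/B\rfloor\ge1/(2B)$ times. By (4.6), each such visit produces a hit with conditional probability at least $B/(32em)$, and the hit raises $z_t$ by at least $e^y/8=m$. The probability of falling below $y$ before reaching $[m,\infty)$ is therefore at most
$$\exp\big(-1/(64em)\big)\le1-1/(400m).$$
On the complementary event, the process either reaches $[m,\infty)$ first or stays at least $y$ forever. This proves (4.7).

Iterate $m_{j+1}=1+\log(8m_j)$ until $m_J\le6$. The iteration stops, because $m_{j+1}\le m_j-1$ whenever $m_j>6$. We obtain
$$F(6)\ge1/\Pi(m_0),\qquad \Pi(m_0):=\prod_{j<J}400m_j .$$
The function $\Pi$ is bounded on bounded sets, and $\Pi(m)=400m\,\Pi(1+\log(8m))$ for $m>6$. Since $400(1+\log(8m))^2\le m$ for large $m$, induction on $J$ gives $\Pi(m)\le Cm^2$. One more use of the recursion gives $\Pi(m_0)\le Cm_0\log^2m_0$. ∎

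The three stages combine as follows.

**Theorem 4.1.** *Under (4.1), there is a three-state MDP, mixing under every policy, on which SPMD with VBE satisfies, for every $k$,*
$$\mathbb P\Big(\min_{t\le k}f(\pi_t)-f^*>\epsilon\Big)\ge\frac c{m\,\log^2m\,\log(1/\epsilon)},\qquad m=6+k\Big(\eta\epsilon H^4\log A+A\sqrt{\eta\epsilon/N}\Big).$$

*Proof.* Apply Lemmas 4.1, 4.2 and 4.3 in succession. If all three stages succeed, then $p_t<9/10$ for all $t\le k$, and (4.4) applies. The definition of $v$ gives $m_0\le Cm$. ∎

The instance does not depend on $k$. On it, the time to reach an $\epsilon$-optimal policy has no finite moment of any order greater than one.

### 4.3 Iteration Complexity

Fix $H$, $A$ and $S\ge3$. Call $(\eta,k)$ *reliable* if
$$\mathbb P\Big(\min_{t\le k}f(\pi_t)-f^*\le\epsilon\Big)\ge1-\delta$$
for every $\vartheta$ and every MDP with at most $S$ states that satisfies Assumption 2.1, whenever the trajectories are long enough that $\varsigma\le\min\{\eta/2,\epsilon\}$. Below, $\gtrsim$ and $\approx$ hide factors polynomial in $H$, $A$ and $\log(S/(\epsilon\delta))$.

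**Corollary 4.1.** *Let $H\ge30$, $\epsilon\le cH^{-8}A^{-2}$ and $\delta\le1/2$. The smallest reliable $k$ is as follows.*

1. *Among all $\eta\le1$, it is $\approx N/\epsilon^2$ when $\delta\le\epsilon^2/N$.*
2. *Among all $\eta\le\epsilon$, it is $\approx\min\{1/\delta,N\}/\epsilon^2$ when $\epsilon\ge N^{-1/2}$.*
3. *With the stepsize (2.2), it is $\approx N^2/\epsilon^2$ when $\delta\le\epsilon/N$, and $\approx1/(\epsilon\delta)^2$ when $\delta\ge1/(\epsilon^2N)$.*

*Proof.* **Upper bounds.** The bound $N/\epsilon^2$ follows from (3.5) with $\eta=c\epsilon/(H^5NL\log A)$. The bound $N^2/\epsilon^2$ follows from (3.5) with (2.2). The bound $1/(\epsilon\delta)^2$ follows by summing (3.2) and applying Markov's inequality.

For the remaining bound, take $\eta=\epsilon/(2AH^3)$. By (3.2), the nonnegative process $\mathbb E_{s\sim\vartheta}\Phi_t(s)$ has drift at most $-\eta\epsilon/(2H)$ until an $\epsilon$-optimal policy is reached. The expected time to reach one is thus at most $4AH^4\log A/\epsilon^2$. Markov's inequality gives the bound $1/(\delta\epsilon^2)$.

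**Lower bounds.** Consider a single state where action $1$ costs $0$ and the other actions cost $4\epsilon/H$. Here $B=4\eta\epsilon$, the gap is $4\epsilon(1-\pi_t(1))$, and $\pi_t(1)\le e^{Bt}/2$ on every sample path. Reliability therefore requires
$$k\eta\epsilon>1/12. \tag{4.8}$$
By Theorem 4.1 and (4.8), it also requires
$$\eta<CA^2\epsilon/N\qquad\text{or}\qquad k\big(\eta\epsilon+\sqrt{\eta\epsilon/N}\big)\gtrsim1/\delta. \tag{4.9}$$

In parts 1 and 2, the first alternative and (4.8) give $k\gtrsim N/\epsilon^2$. The second alternative gives $k\gtrsim1/\delta$ in part 1, and $k\epsilon^2\gtrsim1/\delta$ in part 2.

In part 3, put $x=\epsilon\sqrt k$. Then (4.9) reads
$$x\gtrsim N\qquad\text{or}\qquad x\Big(1+\sqrt{x/(\epsilon^2N)}\Big)\gtrsim1/\delta .$$
The left side of the second alternative is at most $2x/\epsilon$ if $x\le N$, and at most $2x$ if $x\le\epsilon^2N$. This gives $x\gtrsim N$ when $\delta\le\epsilon/N$, and $x\gtrsim1/\delta$ when $\delta\ge1/(\epsilon^2N)$. ∎

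The lower bounds concern the best iterate, so they apply to every rule for selecting an iterate of the run. By (3.6), the last iterate attains the bound in part 1, up to a further polynomial factor in $S$.

## 5 SPMD with Plain On-policy Monte Carlo

The on-policy Monte Carlo (OMC) estimate of $Q^{\pi_t}(s,a)$ is the discounted cost from the first visit to $(s,a)$ until the end of a trajectory of length $n$. It is zero if the pair is not visited. This estimator was set aside in [1] because it is badly biased for rare actions. The bias, however, has a helpful sign, as in implicit exploration [5].

**Proposition 5.1.** *Suppose Assumption 2.1 holds, and let $\epsilon,\delta\in(0,1)$. Put $\theta=\epsilon/(4AH^2)$ and $t_\theta=\lceil\log_\rho(\underline\nu\theta/(2C_0))\rceil$. Run (2.1) with OMC and*
$$k=\lceil44H^4\log(A/\delta)/\epsilon^2\rceil,\qquad \eta=\sqrt{2\log A/(H^2k)},\qquad n=\tilde\Theta\big(H+t_\theta/(\underline\nu\theta)\big).$$
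*With probability at least $1-\delta$, we have $\frac1k\sum_{t<k}f(\pi_t)-f^*\le\epsilon$. The number of samples is $\tilde O(AH^6t_\theta/(\underline\nu\epsilon^3))$.*

*Proof.* Let $\beta_t=Q^{\pi_t}-\hat Q_t$. Since costs are nonnegative, the strong Markov property gives $0\le\mathbb E_t\beta_t\le H$. If $\pi_t(a|s)\ge\theta$, then [1, Lemma 3.1] and the choice of $n$ give
$$\mathbb E_t\beta_t(s,a)\le2(n+1)H\Big[\gamma^{n-1}+\big(1-\tfrac{\underline\nu\theta}{2t_\theta}\big)^{n-1}\Big]\le\frac\epsilon{4H}.$$
The sign of the bias lets us drop the term involving $\pi^*$, so
$$\mathbb E_t\langle\beta_t(s,\cdot),\pi_t(\cdot|s)-\pi^*(\cdot|s)\rangle\le\frac\epsilon{4H}+A\theta H=\frac\epsilon{2H}.$$
This inner product is bounded in absolute value by $2H$. Since $0\le\hat Q_t\le H$, the standard regret bound for exponential weights gives
$$\sum_{t<k}\langle\hat Q_t(s,\cdot),\pi_t(\cdot|s)-\pi^*(\cdot|s)\rangle\le\frac{\log A}\eta+\frac{\eta kH^2}2=H\sqrt{2k\log A}.$$
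Weight the states by $\vartheta^\top R^{\pi^*}$, and apply (1.1) and the Azuma–Hoeffding inequality. With probability at least $1-\delta$,
$$\frac1k\sum_{t<k}f(\pi_t)-f^*\le\frac\epsilon2+\frac{H^2}{\sqrt k}\Big(\sqrt{2\log A}+3\sqrt{\log(1/\delta)}\Big)\le\epsilon.\qquad∎$$

On the instances of Section 4, $t_\theta/\underline\nu=\tilde O(H^4)$. Take $A=2$, $\epsilon$ of order $H^{-8}$, and $\delta=\epsilon^22^{-H}$. Then OMC needs $\mathrm{poly}(H)$ samples. VBE needs $2^H/\mathrm{poly}(H)$ samples in the worst case, for every constant stepsize $\eta\le1$.

## 6 Concluding Remarks

Unbounded variance does not prevent SPMD with VBE from converging with high probability. What matters is how small the probability of an optimal action can become while other states are being learned. For the KL divergence this level is $A^{-H}$, up to polynomial factors. When the sampling noise is well below this level, failure is exponentially unlikely. When it is above, importance weights can suppress the optimal action for the whole run.

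The lower bounds concern a single run with a constant stepsize. They do not exclude raising the confidence by independent runs followed by validation, and we have not treated varying stepsizes. Corollary 4.1 also leaves some intermediate ranges of $(\epsilon,\delta)$ undetermined. Finally, we do not know whether the factor $\Gamma$ in the last-iterate bound (3.6) is needed for the stepsize (2.2).
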